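# The Price of Stage-wise Tuning in the Generalized Trans-Lasso: Sharp Recovery Conditions and a Square-Root Law in the Sparse, Low-Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Trans-Lasso fits a Lasso to pooled data and then fine-tunes it on a target dataset. Its pretraining penalty is usually chosen to minimize the pretraining error, and Okajima and Obuchi measure their hyperparameter rules against this stage-wise choice. We determine how much joint tuning can gain over it. We work in their model, with Gaussian designs and coefficients, in the limit of vanishing sparsity fraction and negligible target noise. We assume that the classes differ or that some source is noisy. For both kinds of tuning, we prove necessary and sufficient conditions for vanishing relative error, which match except in the case of equality.

Stage-wise tuning always needs strictly more target samples, and the loss is unbounded. If joint tuning needs a fraction $g\to0$ of the samples required without transfer, then stage-wise tuning needs a fraction of at most $(1+o(1))\sqrt{g/27}$, and an explicit two-class example attains this bound. The cause is the reuse of the target data: the false positives of the first stage reproduce its residual. Enlarging the pretraining penalty by an explicit factor and transferring only the support comes arbitrarily close to the joint threshold.

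## 1 Introduction

Transfer learning is most useful when the target dataset is too small to be analyzed alone. For sparse regression, Trans-Lasso (Bastani, 2021; Li et al., 2022) and Pretraining Lasso (Craig et al., 2024) address this situation by fitting a preliminary model and correcting it on the target. Okajima and Obuchi (2025) unified the two as the *generalized Trans-Lasso*. Given datasets $(y^{(k)},A^{(k)})$, $k=1,\dots,K$, of which the first is the target, it proceeds as follows.

1. **Pretraining.** Compute
$$\hat x\in\arg\min_x\ \frac12\sum_{k=1}^K\|y^{(k)}-A^{(k)}x\|^2+\lambda_1\|x\|_1 .$$
2. **Fine-tuning.** Output
$$b\in\arg\min_x\ \frac12\|y^{(1)}-A^{(1)}x\|^2+\sum_i\big(\lambda_2+\Delta\lambda\,\mathbb I[\hat x_i=0]\big)\,|x_i-\kappa\hat x_i| .$$

The parameter $\kappa$ transfers the values of $\hat x$, and $\Delta\lambda$ transfers its support. Trans-Lasso has $(\kappa,\Delta\lambda)=(1,0)$. Pretraining Lasso has $\kappa=\Delta\lambda/(\lambda_2+\Delta\lambda)$.

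Using the replica method, Okajima and Obuchi found that setting one of $\kappa$ and $\Delta\lambda$ to zero costs little. Their main benchmark is the *locally optimal* (LO) strategy, which chooses $\lambda_1$ to minimize the first-stage error and then optimizes the other three parameters. They also computed the *globally optimal* (GO) strategy, which optimizes all four for the target. They observed that GO prefers a larger $\lambda_1$ at low noise, and suggested this as a way to improve on LO. The size of the possible improvement, its cause, and the right increase of $\lambda_1$ were not determined.

In this work we settle these three questions for the target sample size, in the sparse limit with negligible target noise.

- We prove a sharp lower bound on the sample size that holds for every choice of the four hyperparameters (Theorem 1).
- We prove a strictly larger sharp bound for the LO strategy (Theorem 2 and Proposition 3).
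- We find the worst case of the gap, including its constant, as the benefit of transfer grows (Theorem 4).

In terms of required target sample sizes, the worst case is
$$M_{\rm LO}\sim\sqrt{M_{\rm GO}\,M_{\rm Lasso}/27}\qquad\text{as }M_{\rm GO}/M_{\rm Lasso}\to0 ,$$
where $M_{\rm Lasso}$ is the requirement without transfer. On a logarithmic scale, stage-wise tuning can thus lose half of the benefit of transfer, and asymptotically no more. The proofs do not use the replica method, and they keep the dependence between the two stages.

### 1.1 Related Works

The closest work is Okajima and Obuchi (2025), whose comparison of LO and GO is a numerical evaluation of replica formulae. Wang et al. (2025) use approximate message passing to obtain exact risks of the pooled Lasso and of a second-step estimator at given penalties. To our knowledge, no earlier work bounds the gap between LO and GO.

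Weighted $\ell_1$ recovery is well understood when the support estimate is independent of the design (Khajehnejad et al., 2009; Oymak et al., 2012). In that setting, only the missed coordinates pay the logarithm of the ambient dimension. Declèves et al. (2026) develop this principle for fine-tuning, again with an independent pretrained model. Theorem 1 shows that the principle survives pooling when $\lambda_1$ is large enough, and Theorem 2 shows that it fails at the prediction-optimal $\lambda_1$. Reweighting on a single dataset was studied by Candès et al. (2008) and Khajehnejad et al. (2015).

Prediction-optimal Lasso tuning is known to select too many variables (Leng et al., 2006; Meinshausen and Bühlmann, 2006). Bécu et al. (2015) report experiments in which joint tuning of two stages beats serial tuning. In contrast, when the second stage only thresholds the first, the error-optimal first-stage penalty is also optimal for variable selection (Wang et al., 2020).

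Our tools are Gaussian comparison (Gordon, 1985), the quotient property of Gaussian matrices (Wojtaszczyk, 2010), and inexact dual certificates (Candès and Plan, 2011). The critical penalty below is an analogue of the one studied by Bellec (2018), with a self-consistent noise level.

## 2 Problem Setup

We use the common and individual support model. Let $\mathcal I(0),\dots,\mathcal I(K)$ be disjoint subsets of $\{1,\dots,N\}$, with $K\ge2$ fixed. Each index in their union carries an independent standard Gaussian coefficient. The vector $r^{(k)}$ equals these coefficients on $\mathcal I(0)\cup\mathcal I(k)$ and vanishes elsewhere. We observe
$$y^{(k)}=A^{(k)}r^{(k)}+e^{(k)}\in\mathbb R^{M_k},$$
where $A^{(k)}$ has i.i.d. $\mathcal N(0,1/N)$ entries and $e^{(k)}$ has i.i.d. $\mathcal N(0,\sigma_k^2)$ entries. Coefficients, designs and noises are independent. Put $\alpha=\sum_kM_k/N$.

**High-dimensional setup.** Let $s\to\infty$ and $L=\log(N/s)\to\infty$, with
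$$\frac{|\mathcal I(k)|}{s}\to p_k,\qquad \frac{M_k}{2sL}\to a_k>0,\qquad \frac{N\sigma_k^2}{s}\to v_k .$$
Throughout we assume
$$v_1=0,\qquad p:=p_0+p_1>0,\qquad \sum_{k\ge1}(p_k+v_k)>0 .$$
Write $a=\sum_{k\ge1}a_k$, $w_k=a_k/a$ for $k\geq1$, and $w_0=1$. In these units, $\ell_1$ recovery from the target alone has its threshold at $a_1=p$ (Donoho and Tanner, 2009).

The quantity $L$ may grow arbitrarily slowly. By a diagonal argument, our results therefore also cover the proportional limit of Okajima and Obuchi, followed by the limit $s/N\to0$.

**Recovery.** A *tuning* consists of a deterministic sequence $\lambda_1>0$ and of $\lambda_2,\kappa,\Delta\lambda\ge0$ with $\lambda_2+\Delta\lambda>0$. The last three may depend on the data and on the true vectors. Any minimizers may be used. Define
$$\mathcal R=\big(\|b-r^{(1)}\|^2+N\sigma_1^2\big)/s .$$
The second-stage generalization error is $\epsilon^{\sf(2nd)}=M_1sN^{-2}\,\mathbb E\mathcal R$, and predicting zero gives $\mathbb E\mathcal R\to p$. A tuning *recovers* if $\mathbb E\mathcal R\to0$. Our statements also apply along subsequences, so whenever they exclude recovery they give $\liminf\mathbb E\mathcal R>0$.

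We write $Z$ for a standard Gaussian variable, $\varphi$ for its density, and $\operatorname{soft}(x,\theta)=\operatorname{sign}(x)(|x|-\theta)_+$.

## 3 Results of the Sharp Asymptotic Analysis

### 3.1 Overview of the argument

In Euclidean norm, $\hat x$ is close to a soft thresholding of $\bar r=\sum_{k\geq1}w_kr^{(k)}$. The threshold is $\max(\lambda_1/\alpha,\theta_*)$ for a critical value $\theta_*$. Lowering $\lambda_1/\alpha$ below $\theta_*$ therefore finds only $o(s)$ further true features. Instead, it creates many false positives with small coefficients.

These false positives are negligible in $\ell_2$ but not in $\ell_1$, and their columns combine into a copy of the first-stage residual. Support transfer lowers the penalty on this copy along with the penalty on the true features. If the penalty on the pretrained support is too low, fine-tuning fits the copy instead of the missing signal. This forces a minimum weight on the pretrained support, which costs target samples.

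### 3.2 Equations of state and recovery conditions

**Definition 1 (First stage).** Let
$$\psi(t)=\mathbb E\min(Z^2/t^2,1),\qquad \Sigma=\sum_{k\ge1}w_k\big(v_k+(1-w_k)p_k\big)>0,$$
$$H(\theta)=\frac{\Sigma}{\theta^2}+\sum_{k=0}^Kp_k\,\psi(\theta/w_k).$$
The function $H$ decreases strictly from $\infty$ to $0$. Define $\theta_*$ by $H(\theta_*)=a$, and put
$$\nu=\sum_{k=0}^1p_k\,\mathbb P(w_k|Z|<\theta_*),\qquad m=\sum_{k=0}^1p_k\,\mathbb E\big[|Z|;\,w_k|Z|<\theta_*\big],$$
$$D=\theta_*(p-\nu)+2p_1(1-w_1)\varphi(\theta_*/w_1).$$

**Definition 2 (Second stage).** For $\omega\ge0$ and $\mu\in[0,\infty]$, let $Y_k=(w_k|Z|-\theta_*)_+$ and $f_k=\min(\mu Y_k,\omega)$, with $\infty\cdot0=0$. Put
$$B(\omega,\mu)=\sum_{k\ge2}p_k\,\mathbb E[Y_kf_k],\qquad C(\omega,\mu)=\sum_{k\ge2}p_k\,\mathbb E[f_k^2],$$
$$\Phi=\inf_{\omega,\mu}\Big\{\nu+\omega^2(p-\nu)+C(\omega,\mu)\ :\ m\le\omega(a\theta_*-D)+B(\omega,\mu)\Big\}.\tag{1}$$

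Inequality (5) below shows that $D<a\theta_*$, so (1) is feasible. Since $B\le\omega\sum_{k\ge2}p_k\mathbb EY_k$,
$$\Phi\ \ge\ \nu+(p-\nu)\left(\frac{m}{a\theta_*-D+\sum_{k\ge2}p_k\mathbb EY_k}\right)^2\ >\ \nu.\tag{2}$$

A *support-only tuning with weight* $\omega\in(0,1)$ has
$$\kappa=0,\qquad\lambda_2=\omega\alpha\iota,\qquad\Delta\lambda=(1-\omega)\alpha\iota ,$$
where $\iota>0$ is any deterministic sequence with $\iota\to0$ and $\iota^2\ge N\sigma_1^2/s$.

**Theorem 1 (Arbitrary hyperparameters).** *Assume the setting of Section 2.*

*(a) If $a_1<\nu$, no tuning recovers.*

*(b) If $a_1>\nu$, then for all sufficiently small fixed $\gamma,\omega>0$, a support-only tuning with weight $\omega$ and $\lambda_1/\alpha\to(1+\gamma)\theta_*$ recovers.*

**Theorem 2 (Subcritical pretraining penalty).** *In the same setting, let $\lambda_1/\alpha\to\ell<\theta_*$.*

*(a) If a tuning with this $\lambda_1$ recovers, then $a_1\ge\Phi$ and $\kappa\to0$ in probability. If the tuning also satisfies $\kappa=\Delta\lambda/(\lambda_2+\Delta\lambda)$, then $a_1\ge p$.*

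*(b) If $a_1>\Phi$, some support-only tuning with this $\lambda_1$ recovers.*

The proofs are in Appendix A.

### 3.3 Interpretation of the parameters

The quantity $\Sigma$ combines the source noise and the crosstalk between classes. Even at its most permissive penalty, the first stage misses about $\nu s$ target features, and each of them costs $2L$ target samples. The missed features have $\ell_1$ norm about $ms$. The first-stage error on the detected target features has $\ell_1$ norm about $Ds$.

The constraint in (1) states that the copy of the residual is too expensive to use at weight $\omega$. Each detected target feature then costs a further $2L\omega^2$ samples. The terms $B$ and $C$ come from selected features that belong only to a source.

## 4 Hyperparameter Selection Strategy

Following Okajima and Obuchi, let $\lambda_1^{\rm LO}$ minimize the first-stage error given by their first-stage equations of state, which are restated in Appendix B. We use those equations only to define this deterministic number and the associated parameter $\chi_1$.

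**Proposition 3 (The LO penalty is subcritical).** *Let $p_+=\sum_{k=0}^Kp_k\,\mathbb P(w_k|Z|>\theta_*)$. Then $0<p_+<a$, and*
$$\lambda_1^{\rm LO}/\alpha\to(1-p_+/a)\,\theta_*,\qquad (1+\chi_1)\,\lambda_1^{\rm LO}/\alpha\to\theta_* .$$

Thus Theorem 1 governs GO and Theorem 2 governs LO. Call the collection of all limiting parameters other than $a_1$ an *environment*. In a fixed environment, $\nu$ and $\Phi$ are functions of $a_1$. Appendix C shows that $\nu(a_1)/a_1$ is strictly decreasing and crosses $1$ at a unique point $a_{\rm GO}$. This point is the recovery threshold of GO. Define also
$$a_{\rm LO}^-=\inf\{a_1:\Phi(a_1)\le a_1\},\qquad a_{\rm LO}^+=\sup\{a_1:\Phi(a_1)\ge a_1\}.$$
LO fails below $a_{\rm LO}^-$ and recovers above $a_{\rm LO}^+$. We do not claim that these two numbers always coincide.

**Theorem 4 (Square-root law).**

*(a) In every environment, $0<a_{\rm GO}<a_{\rm LO}^-\le a_{\rm LO}^+\le p$.*

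*(b) Along any sequence of environments with $a_{\rm GO}/p\to0$,*
$$a_{\rm LO}^+\le(1+o(1))\sqrt{p\,a_{\rm GO}/27}.$$

*(c) This bound is attained. Take $K=2$, $v_1=v_2=0$, and*
$$p_1=p_2=27\pi\delta^3,\qquad p_0=1-p_1,\qquad a_2=1+\delta .$$
*As $\delta\to0$, we have $a_{\rm GO}\sim108\,\delta^2$ and $a_{\rm LO}^\pm\sim2\delta$.*

The proof is in Appendix C. In the example, the two classes are nearly identical, and the source has slightly more data than it needs to recover its own vector. LO then needs about $1/(54\delta)$ times as many target samples as GO.

**Implications for the LO benchmark.** By part (a), every environment has a nonempty interval of values of $a_1$ on which $\epsilon_{\rm GO}/\epsilon_{\rm LO}\to0$. Being close to LO therefore gives no constant-factor guarantee relative to the best tuning. The $\kappa=0$ and $\Delta\lambda=0$ strategies of Okajima and Obuchi use $\lambda_1^{\rm LO}$, so they inherit this lower bound. Their preference for $\kappa=0$ at low noise is confirmed in our regime, since support-only tunings attain both recovery conditions.

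**Implications for the original algorithms.** With $\lambda_1^{\rm LO}$, Theorem 2(a) shows that Trans-Lasso does not recover for any finite $a_1$. It also shows that Pretraining Lasso does not recover below the target-only threshold $p$.

**The choice of $\lambda_1$.** By Theorem 1(b) and Proposition 3, a support-only tuning with
$$\lambda_1=(1+\gamma)(1+\chi_1)\,\lambda_1^{\rm LO}$$
recovers at any $a_1>a_{\rm GO}$, once $\gamma$ and $\omega$ are small enough. In the equations of state, $1+\chi_1=(1-f)^{-1}$, where $f$ is the number of selected features divided by the pooled sample size. The correction thus depends on the first stage alone.

## 5 Conclusion

In the sparse Gaussian model with negligible target noise, we have determined how far joint tuning can lower the target sample size of the generalized Trans-Lasso below that of stage-wise tuning. The gap is unbounded, follows a sharp square-root law in the worst case, and is removed by rescaling $\lambda_1$. The results are asymptotic in $\log(N/s)$ and do not quantify the gap at moderate sparsity. Target noise of the same order as the signal is also outside their scope.

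## A Detailed proofs of the recovery conditions

### A.1 Conventions and Gaussian estimates

Multiply the designs, responses and noises by $\sqrt N$, and call the results $X_k,y_k,e_k$. Let $X,y,e$ be their stacked versions. Thus $X$ is standard Gaussian with $n=\sum_kM_k\sim2asL$ rows, and $X_1$ has $n_1=M_1$ rows. Put
$$\lambda=N\lambda_1,\qquad\Lambda=N(\lambda_2+\Delta\lambda),\qquad\omega=\frac{\lambda_2}{\lambda_2+\Delta\lambda},\qquad r=r^{(1)} .$$
Note that $\lambda/n=\lambda_1/\alpha$. We use the following index sets.

| Set | Meaning |
|---|---|
| $T=\bigcup_k\mathcal I(k)$ | features of some class |
| $\mathcal Z=T^c$ | null features |
| $\hat S$ | support of $\hat x$ |
| $F=\hat S\cap\mathcal Z$ | false positives |
| $O=\mathcal Z\setminus F$ | unselected null features |

Let $\omega_i=\omega$ on $\hat S$ and $\omega_i=1$ elsewhere. For vectors in sample space, $\simeq$ means that the difference has norm $o(\sqrt{ns})$. "Almost all" indices means all but $o(s)$. A vector $z$ is *diffuse* if $\|z\|_1=O(s)$ and $\|z\|^2=o(s)$.

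All estimates hold in probability. Only countably many are used, so every subsequence has a further subsequence along which they hold almost surely. We argue on such a realization and pass to further subsequences freely.

The empirical laws of the nonzero coefficients have atomless limits. Hence an error of norm $o(\sqrt s)$ changes only $o(s)$ of their signs, or of their comparisons with a fixed threshold.

We have $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. Consequently, any $j\le se^{t^2/2}$ centered Gaussian variables $g_i$ of variance $\tau^2=O(1/L)$ satisfy
$$|g_i|\le\tau t+\zeta_i,\qquad\|\zeta\|^2=o(s).\tag{3}$$

**Lemma 5.**

*(a) For $G=X$ or $G=X_k$, with $n_G$ rows, $\|G_T^\top G_T/n_G-I\|_{\rm op}\to0$.*

*(b) Let $G$ be standard Gaussian with $n_G\asymp n$ rows. Let $t_i\ge0$ be independent of $G$, with $\sum_ie^{-t_i^2/2}=O(s)$. Then, uniformly in $h$,*
$$\big|\,\|Gh\|-\sqrt{n_G}\,\|h\|\,\big|\le\sum_it_i|h_i|+o(\sqrt n)\|h\| .$$
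*Unless stated otherwise, we take $t_i=0$ on $T$ and $t_i=\sqrt{2L}$ on $\mathcal Z$.*

*(c) For $G\in\{X,X_1\}$, uniformly in $u$, the bound $\|G^\top u\|_\infty\le1$ implies $2L\|u\|^2\le1+o(1)$.*

*(d) If $u$ is as in (c), $z$ is diffuse, and $\langle u,Gz\rangle=\|z\|_1$, then $Gz\simeq2L\|z\|_1u$.*

*Proof.* Part (a) is the standard singular value bound, since $|T|/n\to0$.

For (b), put $f(h)=\sum_it_i|h_i|$. The Sudakov–Fernique and Gordon inequalities give
$$\mathbb E\max_{\|h\|=1}\big[\|Gh\|-f(h)\big]\le\mathbb E\|g\|+\mathsf w,\qquad\mathbb E\min_{\|h\|=1}\big[\|Gh\|+f(h)\big]\ge\mathbb E\|g\|-\mathsf w .$$
Here $g\in\mathbb R^{n_G}$ and $g'$ are standard Gaussian vectors, and
$$\mathsf w=\mathbb E\max_{\|h\|=1}[\langle g',h\rangle-f(h)]\le\mathbb E\|(|g'|-t)_+\|=O(\sqrt s).$$
Both extrema are 1-Lipschitz in $G$, so Gaussian concentration proves (b). With $\sqrt{n_G}/2$ in place of $o(\sqrt n)$, the failure probability is at most $e^{-cn}$ for some $c>0$.

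For (c), padding with zeros reduces the claim to $G=X$. Fix $\delta\in(0,1)$. For a fixed unit vector $u'$, the number of columns whose inner product with $u'$ exceeds $(1-\delta)\sqrt{2L}$ is binomial, with mean at least $se^{\delta L}\gg n$. By Chernoff's bound, every point of a $\delta$-net of the sphere, of size at most $(3/\delta)^n$, has at least $n$ such columns.

Given a unit vector $u$, take the nearest net point and let $z$ equal $1/n$ on $n$ of its columns. Part (b) gives $\|Xz\|\le\sqrt{2L}+2$. Therefore
$$\|X^\top u\|_\infty\ge\langle u,Xz\rangle\ge(1-\delta)\sqrt{2L}-\delta(\sqrt{2L}+2).$$
Letting $\delta\to0$ proves (c).

For (d), parts (b) and (c) give
$$\big\|Gz-2L\|z\|_1u\big\|^2=\|Gz\|^2-4L\|z\|_1^2+4L^2\|z\|_1^2\|u\|^2\le o(ns).\qquad\square$$

### A.2 The first stage

Suppose $\lambda/n\to\ell\in[0,\infty)$. Put $\theta=\max(\ell,\theta_*)$ and $c_0=1-\ell/\theta$. Define
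$$x^0=\operatorname{soft}(\bar r,\theta),\qquad R=y-Xx^0,\qquad u^0=\frac R{n\theta},\qquad g^0=X^\top u^0,$$
$$\hat u=(y-X\hat x)/\lambda,\qquad\hat g=X^\top\hat u\in\partial\|\hat x\|_1 .$$
The variance decomposition around $\bar r$ gives
$$\sum_{k\ge1}w_k\big(\|r^{(k)}-x^0\|^2/s+v_k\big)\to\theta^2H(\theta).\tag{4}$$
Hence $2L\|u^0\|^2\to H(\theta)/a\le1$, with equality when $\theta=\theta_*$.

Lemma 5(a) and $\|X_T^\top e\|^2=O(ns^2)$ give $g^0_T=(\bar r-x^0)_T/\theta+o(\sqrt s)$ in norm. The vector $(\bar r-x^0)/\theta$ is a subgradient of $\|\cdot\|_1$ at $x^0$.

Given $R$, the entries of $g^0_{\mathcal Z}$ are i.i.d. $\mathcal N(0,\|u^0\|^2)$. For fixed $\delta\in(0,1)$, let
$$J_\delta=\{i\in\mathcal Z:|g_i^0|>1-\delta\}.$$
Markov's inequality gives $|J_\delta|\le se^{2\delta L}$. If $\ell>\theta_*$ and $\delta$ is small, it gives $|J_\delta|=o(s)$.

**Lemma 6.**

*(a) $\|\hat x-x^0\|^2=o(s)$, and $\hat S\cap T$ differs from $\{i:|\bar r_i|>\theta\}$ in $o(s)$ indices.*

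*(b) Every diffuse $z$ supported on $F$ satisfies $Xz\simeq\dfrac{\langle\hat g,z\rangle}{a\theta s}R$.*

*(c) $\|\hat x_{\mathcal Z}\|_1=(c_0a\theta+o(1))s$ and $X\hat x_{\mathcal Z}\simeq c_0R$.*

*(d) $|F\setminus J_\delta|=o(s)$ for each fixed $\delta$.*

*Proof.* Lemma 5(c) applies to $\hat u$. Since $\|X\hat x\|\le2\|y\|=O(\sqrt{ns})$, we have $\|\hat x\|_1=\langle\hat u,X\hat x\rangle=O(s)$. Lemma 5(b) then gives $\|\hat x\|^2=O(s)$. The same two bounds hold for $h=\hat x-x^0$.

*The dual vector.* From $Xh=n\theta u^0-\lambda\hat u$ we obtain the identity
$$\langle\hat g-g^0,h\rangle+\frac{n\theta+\lambda}2\|\hat u-u^0\|^2=\frac{n\theta-\lambda}2\big(\|\hat u\|^2-\|u^0\|^2\big).$$
The right side is at most $o(s)$. Indeed, either $n\theta-\lambda=o(n)$, or else $\ell<\theta=\theta_*$ and $\|\hat u\|^2\le(1+o(1))\|u^0\|^2$.

By monotonicity of subgradients, the indices in $T$ contribute at least $-o(s)$ to the inner product. By (3) with $t=\sqrt{2L}$, those in $\mathcal Z$ contribute at least $\delta\|h_{\mathcal Z\setminus J_\delta}\|_1-o(s)$. Therefore
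$$\|\hat u-u^0\|^2=o(s/n),\qquad\|h_{\mathcal Z\setminus J_\delta}\|_1=o(s),\qquad Xh\simeq c_0R .$$

*The null coordinates.* Let $P$ project onto the orthogonal complement of $R$ and the columns of $X_T$. Conditionally on $R$ and $X_T$, the matrix $PX_{\mathcal Z}$ is standard Gaussian on the range of $P$ and is independent of $J_\delta$. Also $PXh_{\mathcal Z}\simeq0$. Apply Lemma 5(b) with $t_i=2\sqrt{\delta L}$ on $J_\delta$ and $t_i=\sqrt{2L}$ elsewhere:
$$(1-o(1))\sqrt n\,\|h_{\mathcal Z}\|\le2\sqrt{\delta L}\,\|h\|_1+o(\sqrt{ns}).$$
As $\delta$ is arbitrary, $h_{\mathcal Z}=\hat x_{\mathcal Z}$ is diffuse.

*Part (b).* Write $z=z^+-z^-$, where $z^\pm$ have disjoint supports and agree in sign with $\hat g$. Apply Lemma 5(d) to each, with $u=\hat u$. This gives $Xz\simeq2L\langle\hat g,z\rangle\hat u$. Replacing $\hat u$ by $u^0$ proves (b).

*Parts (a) and (c).* Put $c_1=\|\hat x_{\mathcal Z}\|_1/(a\theta s)$. By (b), $Xh_T\simeq(c_0-c_1)R$. Multiplying by $X_T^\top/n$ gives
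$$h_T=(c_0-c_1)(\bar r-x^0)_T+o(\sqrt s).$$
We also have $\|\hat g_T-g_T^0\|=o(\sqrt s)$. For almost all $i\in T$ with $|\bar r_i|<\theta$, it follows that $|\hat g_i|<1$, and hence $\hat x_i=h_i=0$. On these indices, $\bar r-x^0$ has norm of order $\sqrt s$. Thus $c_1\to c_0$ and $\|h_T\|^2=o(s)$, which proves (a) and (c).

*Part (d).* Suppose that $F\setminus J_\delta$ contains $\lceil\gamma s\rceil$ indices for a fixed $\gamma>0$. Let $z$ be the restriction of $\hat g$ to them. Then
$$\delta\gamma s\le\langle\hat g-g^0,z\rangle\le\|\hat u-u^0\|\,\|Xz\|=o(s),$$
a contradiction. $\square$

### A.3 Necessity

Let $d=r-x^0$. Its support consists of three sets:

- $U$, the target features with $|\bar r_i|<\theta$;
- $V$, the remaining target features;
- $W$, the features outside the target support with $|\bar r_i|>\theta$.

On $U\cup V$, the vector $d$ has the sign of $r$. When $\theta=\theta_*$,
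$$|U|/s\to\nu,\qquad|V|/s\to p-\nu,\qquad\|d_U\|_1/s\to m,\qquad\|d_V\|_1/s\to D .$$

We first record two scalar inequalities. Put
$$\Xi=a-p+\nu,\qquad Q=\Sigma/\theta_*^2,\qquad\vartheta=\theta_*/w_1 .$$
Since $\psi(t)\ge\mathbb P(|Z|>t)$, the equation $H(\theta_*)=a$ gives $\Xi\ge Q>0$. Since $\Sigma\ge p_1w_1(1-w_1)$, we get $p_1(1-w_1)\le\Xi\theta_*\vartheta$. The definition of $D$ now yields
$$\tfrac12\theta_*\Xi\le\big(1-2\vartheta\varphi(\vartheta)\big)\theta_*\Xi\le a\theta_*-D\le\theta_*\Xi.\tag{5}$$
By (4), $w_1\|d\|^2/s\le a\theta_*^2+o(1)$ when $\theta=\theta_*$. Cauchy–Schwarz on $U\cup V$ then gives
$$m+D\le a\theta_*\sqrt{p/a_1}.\tag{6}$$

Now suppose that $\|b-r\|^2=o(s)$. Put $u=(y_1-X_1b)/\Lambda$ and $q=X_1^\top u$. Optimality of $b$ means that $q_i\in\omega_i\,\partial|b_i-\kappa\hat x_i|$ for all $i$. Parts (a) and (c) of Lemma 5 give
$$\|u\|^2=O(s/n),\qquad\|q_T\|^2\le(a_1+o(1))s.\tag{7}$$

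**Proof of Theorem 1(a).** Pass to a subsequence with $\lambda/n\to\ell\in[0,\infty]$. If $\ell<\infty$, then for almost all $i\in U$ we have $\hat x_i=0$ and $\operatorname{sign}b_i=\operatorname{sign}r_i$. For these indices $q_i=\operatorname{sign}r_i$, so (7) gives $a_1\ge\lim|U|/s\ge\nu$.

If $\ell=\infty$, then $\lambda^2|\hat S\cap T|\le\|X_T^\top(y-X\hat x)\|^2=O(n^2s)$. So $|\hat S\cap T|=o(s)$, and the same argument gives $a_1\ge p$. $\square$

**Proof of Theorem 2(a).** Here $\theta=\theta_*$ and $c_0>0$. Pass to a subsequence with $\omega\to\bar\omega\in[0,1]$ and $\kappa\to\bar\kappa\in[0,\infty]$.

*Step 1: the constraint imposed by the false positives.* The target block of $R$ is $X_1d+e_1\simeq X_1d$. Lemma 6(c) therefore gives $\langle q,\hat x_{\mathcal Z}\rangle=c_0\langle q,d\rangle+o(s)$. On the other hand, $|\langle q,\hat x_{\mathcal Z}\rangle|\le\omega\|\hat x_{\mathcal Z}\|_1$. Dividing by $c_0$,
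$$|\langle q,d\rangle|\le(\bar\omega a\theta+o(1))s.\tag{8}$$
As in the previous proof, $\langle q,d_U\rangle=(m+o(1))s$. Also $|q_i|\le\omega$ for almost all $i\in V\cup W$. Since $m>0$, inequality (8) forces $\bar\omega>0$.

*Step 2: $\bar\kappa=0$.* Suppose that $\bar\kappa>0$, and put $z=(b-\kappa\hat x)_{\mathcal Z}/\kappa$. Then $\|z\|^2=o(s)$. Since $e_1+X_1(r-b)_T\simeq0$, the definition of $u$ gives
$$(\Lambda/\kappa)u+X_1z+c_0X_1d\simeq0.\tag{9}$$
Taking the inner product with $u$ yields
$$\omega\|z_F\|_1+\|z_O\|_1\le-c_0\langle q,d\rangle+o(s).\tag{10}$$
So $z$ is diffuse. Lemma 5(d) gives $X_1z_O\simeq2L\|z_O\|_1u$. Lemma 6(b) gives $X_1z_F\simeq c'X_1d$, where $|c'|\le\|z_F\|_1/(a\theta s)$. Thus (9) becomes
$$\Gamma u+(c_0+c')X_1d\simeq0\qquad\text{for some }\Gamma\ge0 .$$

Take the inner product with $X_1d_U$. The term $\Gamma\langle q,d_U\rangle$ is nonnegative, and $\langle X_1d,X_1d_U\rangle\sim n_1\|d_U\|^2\asymp ns$. Hence $c_0+c'\le o(1)$, which implies $\|z_F\|_1\ge(c_0a\theta-o(1))s$. By (10),
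$$\langle q,d\rangle\le(-\bar\omega a\theta+o(1))s .$$

However, $(b-\kappa\hat x)_W/\kappa=d_W+o(\sqrt s)$, so $q_id_i\ge0$ for almost all $i\in W$. This gives $\langle q,d\rangle\ge(m-\bar\omega D-o(1))s$. Together, the two bounds imply $m+\bar\omega(a\theta-D)\le0$, contradicting (5).

*Step 3: the sample size.* Now $b-\kappa\hat x=r+o(\sqrt s)$, so $q_i=\omega\operatorname{sign}r_i$ for almost all $i\in V$. Along a subsequence, $-\langle q,d_W\rangle/s\to\bar B\le B(\bar\omega,\infty)$. By continuity, choose $\mu$ with $B(\bar\omega,\mu)=\bar B$ if $\bar B>0$. Otherwise take $\mu=0$. By (8), the pair $(\bar\omega,\mu)$ is feasible in (1).

For finite $\mu'\le\mu$ and $|q_i|\le\omega$,
$$q_i^2+2\mu'q_id_i\ge f_i^2-2\mu'f_i|d_i|,\qquad f_i=\min(\mu'|d_i|,\omega).$$
Summing over $W$ and letting $\mu'\uparrow\mu$ gives $\liminf\|q_W\|^2/s\ge C(\bar\omega,\mu)$. Then (7) gives
$$a_1\ge\nu+\bar\omega^2(p-\nu)+C(\bar\omega,\mu)\ge\Phi .$$
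If $\kappa=1-\omega$, then $\bar\omega=1$, and the first inequality gives $a_1\ge p$. $\square$

### A.4 Sufficiency

We prove Theorems 1(b) and 2(b) together. Define $\xi$ by
$$\xi_i=\begin{cases}\operatorname{sign}r_i,&i\in U,\\ \omega\operatorname{sign}r_i,&i\in V,\\ -\operatorname{sign}(d_i)\min(\mu|d_i|,\omega),&i\in W,\\ 0,&\text{otherwise.}\end{cases}$$

*Choice of parameters.* For Theorem 1(b), take $\theta=(1+\gamma)\theta_*$ and $\mu=0$. For small $\gamma$ and $\omega$, we have $\lim\|\xi\|^2/s<a_1$.

For Theorem 2(b), we have $\theta=\theta_*$, and we choose $\omega\in(0,1)$ and $\mu$ such that
$$\lim\frac{\|\xi\|^2}s<a_1,\qquad\rho:=\frac{m+\omega D-B(\omega,\mu)}{a\theta}\in[0,\omega).\tag{11}$$
If $a_1>p$, then by (6) we may take $\mu=0$ and $\omega$ close to $1$. If $a_1\le p$, take a feasible pair in (1) with objective below $a_1$, which forces $\omega<1$. Increase $\omega$ slightly to make the constraint strict. If then $B>m$, decrease $\mu$ until $B=m$. This gives (11).

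*The certificate.* Put $\tilde u=X_1\xi/n_1$ and $\tilde q=X_1^\top\tilde u$. Then $\lim2L\|\tilde u\|^2<1$ and $\|\tilde q_T-\xi_T\|^2=o(s)$. By Lemma 6(a), $\xi_i\in\omega_i\,\partial|r_i|$ for almost all $i\in T$. We claim that for some fixed $\delta'>0$,
$$|\tilde q_i|\le\omega_i-\delta'+\zeta_i\quad(i\in\mathcal Z),\qquad\|\zeta\|^2=o(s).\tag{12}$$

Applied to all of $\mathcal Z$, estimate (3) gives $|\tilde q_i|\le\sqrt{2L}\|\tilde u\|+\zeta_i$. This proves (12) on $O$. After enlarging $\zeta$, it also covers any $o(s)$ indices of $F$. By Lemma 6(d), it remains to treat $J_\delta$. For Theorem 1(b), we have $|J_\delta|=o(s)$ for small $\delta$, so the claim follows.

For Theorem 2(b), pad $\tilde u$ with zeros and write $\tilde u=\rho_Nu^0+u^\perp$, with $u^\perp\perp u^0$. Then
$$\rho_N=\frac{\langle\tilde u,u^0\rangle}{\|u^0\|^2}=\frac{\langle\xi,d\rangle}{a\theta s}+o(1)\to\rho .$$
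Given $\tilde u$ and $u^0$, the Gaussian vector $X_{\mathcal Z}^\top u^\perp$ is independent of $J_\delta$, and its entries have variance at most $1/(2L)$. Apply (3) to its entries in $J_\delta$ with $t=2\sqrt{\delta L}$, and to $g^0_{\mathcal Z}$ with $t=\sqrt{2L}$. On $J_\delta$, this gives
$$|\tilde q_i|\le\rho+\sqrt{2\delta}+o(1)+\zeta_i .$$
As $\rho<\omega$, a small $\delta$ proves (12).

*The error.* Let $h=b-r$. The properties of $\tilde q$ imply
$$\sum_i\omega_i(|b_i|-|r_i|)\ge\langle\tilde u,X_1h\rangle+\delta'\|h_{\mathcal Z}\|_1-o(\sqrt s)\|h\| .$$
Put $\mathsf a=\|X_1h\|/\sqrt{ns}$ and $\mathsf b=\|h_{\mathcal Z}\|_1/s$. Lemma 5(b) gives $\|h\|/\sqrt s=O(\mathsf a+\mathsf b)$. We have $\Lambda=n\iota$ and $\|e_1\|+\Lambda\|\tilde u\|=O(\iota\sqrt{ns})$. Comparing the fine-tuning objective at $b$ and at $r$ therefore yields
$$\tfrac12\mathsf a^2+\delta'\iota\,\mathsf b\le O(\iota)\,\mathsf a+o(\iota)(\mathsf a+\mathsf b).$$
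So $\mathsf a,\mathsf b=O(\iota)$, and $\mathcal R=O(\iota^2)$ in probability.

It remains to pass to expectations. The bound $\Lambda\omega\|b\|_1\le\|e_1\|^2/2+\Lambda\|r\|_1$ shows that every moment of $\|b\|_1/s$ is bounded. Outside an event of probability $e^{-cn}$, Lemma 5(b) and $\|X_1b\|\le2\|y_1\|$ give
$$\|b\|=O\big(\|y_1\|/\sqrt n+\|b\|_1/\sqrt s\big).$$
On that event, use $\|b\|\le\|b\|_1$. Hence $\mathbb E\mathcal R^2=O(1)$, and so $\mathbb E\mathcal R\to0$. $\square$

## B Location of the stage-wise penalty

In Definition 1 and Claim 1 of Okajima and Obuchi (2025), put $\tau=\sqrt{\hat\chi_1}/\hat q_1$ and $t=\lambda_1/(\hat q_1\tau)$. The sums over feature blocks include the common block, as in their Appendix A. With $\mathsf r(x,t)=\mathbb E(\operatorname{soft}(x+Z,t)-x)^2$, their equations become
$$\alpha=\mathcal F(\tau,t):=\frac{|\mathcal Z|}N\,\mathsf r(0,t)+\frac sN\Big[\frac\Sigma{\tau^2}+\sum_{k=0}^Kp_k\,\mathbb E\,\mathsf r(w_kZ/\tau,t)\Big],\tag{13}$$
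$$\lambda_1=t\tau(\alpha-\mathsf s),\qquad1+\chi_1=\frac\alpha{\alpha-\mathsf s},\qquad\epsilon^{\sf(1st)}=\alpha^2\tau^2 .$$
Here $p_k,w_k,\Sigma$ take their finite-$N$ values, and
$$\mathsf s=\frac{|\mathcal Z|}N\,\mathbb P(|Z|>t)+\frac sN\sum_kp_k\,\mathbb P\Big(\sqrt{w_k^2+\tau^2}\,|Z|>t\tau\Big)$$
is the selected fraction. LO minimizes $\tau$ over solutions with $\mathsf s<\alpha$. We minimize without this restriction and then check that it holds.

**Proof of Proposition 3.** The risk $\mathsf r(x,t)$ is nondecreasing in $|x|$. So $\mathcal F$ decreases strictly in $\tau$, from $\infty$ to $\mathsf r(0,t)$. Thus (13) has a solution $\tau(t)$ exactly when $\mathsf r(0,t)<\alpha$, and the solution is unique. This condition holds at $t=\sqrt{2L}$, and it forces $t\ge(1-o(1))\sqrt{2L}$.

Let $\mathcal E(\theta)=\theta^2H(\theta)$, a bounded and strictly increasing function, and let $\varsigma=\tau\sqrt{2L}$. Soft thresholding is 1-Lipschitz, so $|\sqrt{\mathsf r(x,t)}-\min(|x|,t)|\le1$. Multiplying (13) by $N\tau^2/s$ gives
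$$(a+o(1))\varsigma^2=\mathcal E(t\tau)+\frac{|\mathcal Z|}s\,\tau^2\,\mathsf r(0,t)+O(\tau+\tau^2)+o(1).$$
At $t=\sqrt{2L}$, the second term is at most $\tau^2$, so $\varsigma\to\theta_*$.

Now take any sequence of solutions with $\tau\le\tau(\sqrt{2L})$. It satisfies
$$\varsigma\le\theta_*+o(1),\qquad t\tau\ge(1-o(1))\varsigma,\qquad a\varsigma^2\ge\mathcal E(t\tau)-o(1).$$
Since $\mathcal E(\theta)>a\theta^2$ for $\theta<\theta_*$, these inequalities force $\varsigma\to\theta_*$ and $t\tau\to\theta_*$. In particular, such solutions form a compact set for large $N$. So a minimizer exists, and it has $t^2\sim2L$.

At a minimizer, $t$ minimizes $\mathcal F(\tau,\cdot)$, since otherwise a smaller $\tau$ would solve (13). Hence $\partial_t\mathcal F=0$. We have
$$\partial_t\mathsf r(x,t)=2\,\mathbb E\big[t-Z\operatorname{sign}(x+Z);\ |x+Z|>t\big].$$
At $x=0$ this equals $-2\mathbb E(|Z|-t)_+\sim-2\mathbb P(|Z|>t)/t$. The signal blocks contribute $(2+o(1))\,t\,p_+s/N$ to $\partial_t\mathcal F$. Thus $\mathbb P(|Z|>t)\sim2Lp_+s/N$, and $\mathsf s/\alpha\to p_+/a$.

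Finally, $0<p_+<H(\theta_*)=a$. So the restriction $\mathsf s<\alpha$ holds, and both limits follow. $\square$

## C Proof of the square-root law

Scaling all $p_k,v_k,a_k$ by a common factor scales $\nu$ and $\Phi$ by that factor. We may therefore assume $p=1$. We write $\theta$ for $\theta_*$, put $\beta=\sqrt{2/\pi}$, and use $\Xi,Q,\vartheta$ from Appendix A.3.

**Lemma 7.** *Replace $a_1$ by $ta_1$, with $t\ge1$, and mark the new quantities by primes. Then $\Sigma'\le t\Sigma$, $\theta'\le\sqrt t\,\theta$ and $\nu'\le\sqrt t\,\nu$.*

*Proof.* We have $w_1\le w_1'\le tw_1$. For $k\ge2$, we have $w_k'\le w_k$ and $1-w_k'\le t(1-w_k)$. So each summand of $\Sigma$ grows by a factor of at most $t$.

Compare $H'(\sqrt t\,\theta)$ with $H(\theta)$. The terms that do not involve $p_1$ do not increase. With $y=\theta^2/w_1$, the coefficient of $p_1$ in $H(\theta)$ is
$$\frac{1-w_1+\mathbb E\min(w_1Z^2,y)}y=\frac{1-\mathbb E(w_1Z^2-y)_+}y .$$
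The first form is nonincreasing in $y$, and the second is nonincreasing in $w_1$. Neither variable decreases in the comparison. Hence $H'(\sqrt t\,\theta)\le a\le a'$, which gives $\theta'\le\sqrt t\,\theta$. The bound on $\nu'$ follows from the concavity of $x\mapsto\mathbb P(|Z|<x)$. $\square$

**Proof of Theorem 4(a).** By Lemma 7, the continuous function $\nu/\sqrt{a_1}$ is nonincreasing. So $\nu/a_1$ is strictly decreasing and diverges as $a_1\to0$. Since $\nu<1$, the point $a_{\rm GO}$ is unique and lies in $(0,1)$.

The lower bound (2) is continuous in $a_1$ and exceeds $\nu$, so $a_{\rm LO}^->a_{\rm GO}$. If $a_1>1$, then (6) makes $(\omega,\mu)=(1,0)$ feasible, so $\Phi\le1<a_1$. Hence $a_{\rm LO}^+\le1$. The inequality $a_{\rm LO}^-\le a_{\rm LO}^+$ follows from the definitions. $\square$

**Proof of Theorem 4(b).** Let $g=a_{\rm GO}\to0$ and $x\in[\sqrt{g/27},1]$. Unprimed quantities refer to $a_1=g$, so that $\nu=g$. Primed quantities refer to $a_1=x$. It suffices to prove that, uniformly in $x$ and in the environment,
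$$\Phi(x)\le\frac g{27x}+o(x).\tag{14}$$

We first bound $p_1$. On one hand, $g=\nu\ge p_1\mathbb P(|Z|<\vartheta)$. On the other,
$$g=w_1H(\theta)\ge p_1\big[(1-w_1)/\vartheta^2+w_1\psi(\vartheta)\big]\ge p_1\mathbb P(|Z|>\vartheta).$$
Thus $p_1\le2g$. From $p_0\mathbb P(|Z|<\theta)\le g$ we then get $\beta\theta\le(1+o(1))g$. Lemma 7 and the definition of $\Xi$ give
$$\theta'=O(\sqrt{gx}),\qquad\nu'\le\sqrt{gx}=o(x),\qquad\Xi'\ge\Xi+x-2g .$$

In (1), take $\mu=0$ and $\omega=m'/(a'\theta'-D')$, so that $\Phi(x)\le\nu'+\omega^2$. We have $m'\le\beta\theta'^2/2+p_1\vartheta'$ and $\vartheta'=a'\theta'/x$. By (5),
$$\omega\le\frac{\beta\theta'}{2\Xi'\,(1-2\vartheta'\varphi(\vartheta'))}+\frac{2p_1a'}{x\,\Xi'}.\tag{15}$$
Note that $g/x=o(\sqrt x)$.

*Case $a'\ge2$.* Here $\Xi'\ge a'/2\geq1$. So $\omega=O(\theta'+g/x)=o(\sqrt x)$, and (14) follows.

*Case $a'<2$.* Here $\vartheta'=O(\sqrt{g/x})\to0$. Since $\Xi>0$, we have $1-g<a<2$, and so $w_1(1-w_1)\ge g/4$ for small $g$. Thus $p_1g/4\le\Sigma\le\Xi'\theta^2$, which gives $p_1=O(g\Xi')$. The second term of (15) is therefore $O(g/x)$.

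If $\theta'\le\theta$, the first term of (15) is also $O(g/x)$, and (14) follows.

If $\theta'>\theta$, then $\psi(\theta'/w_k')\le\psi(\theta/w_k)$ for all $k\ne1$. Comparing the equations $H(\theta)=a$ and $H'(\theta')=a'$ gives
$$Q'\ge Q+x-g-p_1\ge Q+x-3g .$$
Lemma 7 gives $\theta'^2=\Sigma'/Q'\le(x/g)\,\theta^2Q/Q'$. Since $\Xi'\ge Q'$,
$$\frac{\beta^2\theta'^2}{4\Xi'^2}\le(1+o(1))\,gx\,\frac Q{4(Q+x-3g)^3}\le(1+o(1))\frac g{27x}.$$
The last step uses $\max_{Q>0}Q/(Q+y)^3=4/(27y^2)$. Hence $\omega\le\sqrt{g/(27x)}+o(\sqrt x)$. Since $g/(27x)\le x$, this proves (14). $\square$

**Proof of Theorem 4(c).** Let $\eta=27\pi\delta^3$ and $a_1=x\in(0,2\delta]$. All estimates below are uniform in $x$.

We have $\Sigma=2\eta w_1w_2\sim2\eta x$ and
$$\delta+x-\eta\le Q\le\Xi=\delta+x+\nu .$$
So $\theta^2=\Sigma/Q=O(\eta)$, and $\nu=(1+o(1))\beta\theta+O(\eta)=o(\delta)$. It follows that
$$Q\sim\Xi\sim\delta+x,\qquad\beta^2\theta^2\sim\frac{108\,\delta^3x}{\delta+x}.$$
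At $x=y\delta^2$ with $y$ fixed, this gives $\nu\sim\sqrt{108y}\,\delta^2$. By monotonicity of $\nu/a_1$, we conclude that $a_{\rm GO}\sim108\,\delta^2$.

Next, $m\ge(1-o(1))\beta\theta^2/2$ and $p_2\mathbb EY_2\le\beta\eta$. Moreover,
$$\Big(\frac{\beta\eta}{\theta\Xi}\Big)^2\sim\frac{27\delta^3}{x(\delta+x)}\le\frac{27\delta^2}x .$$
Inserting these estimates into (2) and (5) gives
$$\frac{\Phi(x)}x\ge(1-o(1))\Big(\frac{3\delta}{\delta+x}\Big)^3\Big(1+\sqrt{27\delta^2/x}\Big)^{-2}.$$

Fix $\gamma\in(0,1)$ and consider three ranges of $x$.

- For $x<a_{\rm GO}$, we already know that $\Phi>\nu>x$.
- For $a_{\rm GO}\le x\le\delta$, the bound is at least $\frac{27}8\cdot\frac49-o(1)=\frac32-o(1)$.
- For $\delta\le x\le(2-\gamma)\delta$, the bound is at least $27/(3-\gamma)^3-o(1)$.

So $\Phi(x)>x$ on $(0,(2-\gamma)\delta]$ for all small $\delta$, and $a_{\rm LO}^-\ge(2-o(1))\delta$. Part (b) gives the matching bound $a_{\rm LO}^+\le(1+o(1))\sqrt{108\,\delta^2/27}=(2+o(1))\delta$. $\square$
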